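# Near-Optimal Linear Regression under Huber Contamination for Every Samplable Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in $\mathbb R^d$ when an $\epsilon$-fraction of the labeled examples comes from an arbitrary distribution. Diakonikolas, Kane, Pensia and Pittas obtained the optimal error for this problem, with near-optimal sample size and running time, when the covariates are standard Gaussian. We show that the ability to draw clean unlabeled covariates can replace every assumption on the shape of their distribution.

Given such samples, and conditionally symmetric noise of known scale $\sigma$, our algorithm finds $\widehat\beta$ with $\mathbf E\min\{1,|(\widehat\beta-\beta)^\top X|/\sigma\}=O(\epsilon)$. For Gaussian noise this is total variation error $O(\epsilon)$, which is optimal. The algorithm uses $n=\tilde O(d/\epsilon^2)$ samples and $\tilde O(nd+d^\omega)$ arithmetic operations, where $\omega$ is a matrix multiplication exponent. It needs no moment, anti-concentration or conditioning assumption. A bound on the magnitudes of $X$ and $\beta/\sigma$ enters the cost polylogarithmically and does not affect the error. We also show that finding a regressor with any nontrivial constant error is NP-hard if the clean covariates are withheld, or if the adversary may also delete mass.

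## 1 Introduction

Efficient algorithms for outlier-robust regression rely on well-behaved covariates. They recognize harmful outliers by a violation of some tail or moment bound that the inliers satisfy. Many covariate distributions have no useful bound of this kind: rare categories, sparse counts and high-degree polynomial features are examples. We ask what can be done for such data in Huber's model [Hub64].

**Definition 1.1 (Huber Contamination).** For $\epsilon\in(0,1/2)$, an *$\epsilon$-corrupted version* of a distribution $\mathcal G$ is a mixture $P=(1-\epsilon)\mathcal G+\epsilon\mathcal B$ with $\mathcal B$ arbitrary. The algorithm knows $\epsilon$ and draws i.i.d. samples from $P$.

Both the covariates and the responses of the outliers are arbitrary. For covariates $\mathcal N(0,I)$ and noise $\mathcal N(0,\sigma^2)$, [DKPP23] achieved the optimal error $O(\sigma\epsilon)$ with $\tilde O(d/\epsilon^2)$ samples in almost-linear time. Their method conditions on the response and uses that the covariates remain nearly Gaussian.

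The hypothesis $X\sim\mathcal N(0,I)$ says two things: the covariate distribution is regular, and it is known. We keep only a weak form of the second.

**Definition 1.2 (Regression with a Covariate Oracle).** Let $\mathcal D$ be any distribution on $\mathbb R^d$. Let $\mathcal G$ be the law of $(X,y)$, where $X\sim\mathcal D$ and $y=\beta^\top X+\eta$. Conditionally on $X$, the noise $\eta$ is symmetric about zero and satisfies $\Pr[|\eta|>\sigma\mid X]\le 10^{-6}$.

The algorithm may draw labeled samples from an $\epsilon$-corrupted version of $\mathcal G$ and unlabeled samples from $\mathcal D$. It is given $\sigma>0$ and a number $R\ge2$ such that $\Pr[\|X\|_2>R]\le\epsilon$ and $\|\beta\|_2\le R\sigma$. The error of a vector $b$ is
$$\mathrm{err}(b):=\mathbf E_{X\sim\mathcal D}\min\{1,\ |(b-\beta)^\top X|/\sigma\}.$$

The oracle is available in designed experiments, in simulations, and whenever there is a trusted unlabeled population. The noise may depend on $X$ and need not have a mean.

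For noise $\mathcal N(0,\sigma_0^2)$ we may take $\sigma=5\sigma_0$. Then $\mathrm{err}(b)$ equals, up to absolute constant factors, the total variation distance between the models with regressors $b$ and $\beta$. The truncation in the definition is needed because a direction supported on mass $\epsilon$ cannot be learned at all. Our question is the following.

> *Given a covariate oracle, can error $O(\epsilon)$ be reached for every covariate distribution, at roughly the cost of ordinary least squares?*

### 1.1 Our Results

Throughout, $\tilde O$ hides factors polylogarithmic in $dR/(\epsilon\delta)$, where $\delta$ is the failure probability. Running times of our algorithms count real arithmetic operations, including square roots and exponentials. We let $\omega>2$ be any constant such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$.

**Arbitrary Covariates.** Our main result answers the question affirmatively.

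**Theorem 1.3 (Optimal Error for Every Covariate Distribution).** In the setting of Definition 1.2, there is an algorithm that draws $n=\tilde O(d/\epsilon^2)$ labeled and unlabeled samples, runs in time $\tilde O(nd+d^\omega)$, and with probability at least $1-\delta$ outputs $\widehat\beta\in\mathbb R^d$ with $\mathrm{err}(\widehat\beta)\le C\epsilon$. Here $C$ is an absolute constant.

The error is measured at the scale of the noise, however large the signal is. In particular, noiseless responses can be predicted to any precision $\sigma$ on all but $O(\epsilon)$ of the covariates, at a cost polylogarithmic in $1/\sigma$.

**Corollary 1.4.** With a covariate oracle and the same resources, the following hold with probability at least $1-\delta$.

1. Suppose the noise is $\mathcal N(0,\sigma_0^2)$, independent of $X$, with *unknown* $\sigma_0\in[1/R,R]$. Suppose also that $\|\beta\|_2\le R$ and $\Pr[\|X\|_2>R]\le\epsilon$. Then we can find $(\widehat\beta,\widehat\sigma_0)$ whose model is within total variation distance $O(\epsilon)$ of $\mathcal G$.
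2. In Definition 1.2, suppose that some norm satisfies $\Pr[|v^\top X|\ge p\|v\|]\ge p$ for all $v$, and that $\epsilon<p/C$. Then $\|\widehat\beta-\beta\|\le C\sigma\epsilon/p^2$.

By the Paley–Zygmund inequality, part 2 gives Mahalanobis error $O(\sigma\epsilon)$, for small $\epsilon$, whenever the $L_4$ and $L_2$ norms of linear forms are comparable.

The error in part 1 is optimal for each fixed $\mathcal D$ that admits two models at distance $\epsilon$, since such models have a common $\epsilon$-corrupted version [CGR18]. The sample size is optimal up to logarithmic factors already for $\mathcal D=\mathcal N(0,I)$ without outliers.

**Well-Conditioned Covariates.** The term $d^\omega$ pays for preconditioning, as it does in fast least-squares solvers [LMP13]. It disappears for well-conditioned covariates, including those of [DKPP23].

**Theorem 1.5 (Nearly-Linear Time).** Fix a constant $p\in(0,1)$. In Definition 1.2, suppose that $\mathbf E[XX^\top]\preceq I$ and $\Pr[|v^\top X|\ge p]\ge p$ for all unit vectors $v$. If $\epsilon\le\epsilon_0(p)$, then $n=\tilde O(d/\epsilon^2)$ samples and time $\tilde O(nd)$ suffice to obtain $\|\widehat\beta-\beta\|_2=O_p(\sigma\epsilon)$ with probability at least $1-\delta$.

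**Hardness.** Theorem 1.3 uses both the oracle and the fact that the adversary only adds mass. A short reduction from [GR09] shows that both are needed by algorithms that output a vector.

**Theorem 1.6.** Fix $\epsilon,\gamma\in(0,1/2)$ and consider either of the following changes to Definition 1.2.

* (a) There is no covariate oracle.
* (b) The distribution $\mathcal D$ is given explicitly, but $P$ is only promised to satisfy $d_{\rm TV}(P,\mathcal G)\le\epsilon$.

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm outputs a vector of error at most $1-\gamma$ with probability $2/3$ in time polynomial in the bit lengths of $R$, $\sigma$ and one sample. This holds even if $\eta=0$.

For Gaussian mean estimation, the known computational gap between Huber and total variation contamination is a factor $\sqrt{\log(1/\epsilon)}$ (see [DKK+18]). Here the gap is between error $O(\epsilon)$ and error close to $1$.

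### 1.2 Our Techniques

Take $\sigma=1$. Subtracting $(1-\epsilon)\mathcal D$ from the covariate marginal of $P$ leaves exactly the covariate marginal of the outliers. We can therefore estimate the outliers' second moments under any weight $u(x)$. Moreover, a weight that depends only on $x$ does not bias the regression, even when it removes most of the inliers.

Suppose we filter until the outliers' second moment matrix is at most $\rho$ times that of the inliers. This removes inlier mass $O(\epsilon/\rho)$ and leaves bias $O(\sqrt{\rho\epsilon})$ on the rest. The best single choice of $\rho$ gives only $\epsilon^{2/3}$. We instead use all thresholds $\rho\approx4^{-k}$ in turn, which splits the covariates into layers. Layer $k$ has inlier mass $m_k$ and its own estimate, with $L_2$ error $E_k$. Charging each outlier to its own layer gives
$$\sum_k4^{-k}m_k=O(\epsilon)\qquad\text{and}\qquad\sum_k4^kE_k^2=O(\epsilon).$$
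By Cauchy–Schwarz the total $L_1$ error is $O(\epsilon)$, with no loss in the number of layers. A matrix-weighted average merges the estimates into one vector.

The main obstacle to speed is that filtering changes the inliers' second moments. Removing a little mass can destroy a direction. That may expose a new bad direction, and so on $d$ times. We avoid following this cascade. Each round filters against a fixed matrix $H$, then replaces $H$ by $\widehat\Sigma+\theta H$, where $\widehat\Sigma$ estimates the surviving second moment and $\theta$ is a small constant. In surviving directions a Newton step shrinks the error. In destroyed directions the norm itself shrinks. Either way the error contracts in the current norm. Logarithmically many rounds therefore suffice, and each can use fresh samples.

Finally, we have no warm start. We begin with a very wide window for the residuals and halve it in each round. Our influence function vanishes outside the window, so an outlier has substantial influence at only a few scales. The early rounds together then lose only $O(\epsilon)$ mass.

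### 1.3 Related Work

**Robust Regression.** Minimax rates under Huber contamination were obtained by computationally inefficient estimators in [Gao20]. Efficient algorithms include [KKM18, DKS19, CAT+20, PJL20, BP21, ABCS26]. They tolerate stronger adversaries and use no oracle, but assume Gaussian or hypercontractive covariates. Their error is $\sigma\epsilon$ times a factor that grows as $\epsilon\to0$. For example, [BP21] gives $O(\sigma\epsilon^{1-1/k})$ for certifiably $k$-hypercontractive covariates and independent noise. The closest result to ours is [DKPP23], which builds on [DKK+18]. The works [CKMY21, DGKPX26] study models in which only responses are corrupted.

**Reference Samples.** Filtering against a reference distribution appears in [GSSV24] for covariate shift. It appears in [KSTV25, KSTV26] for classification with contamination, under hypercontractive marginals.

**Borrowed Tools.** Covariate weights and redescending influence functions are classical [HRRS86], and [PJL20] filters covariates before running Huber regression. Outlier removal by leverage is studied in [DV04]. Our filter adapts the sketched scores and trace potentials of [DHL19, JLT20, DKPP22, DKPP23]. The row sampling follows [SS11, LMP13]. The update of $H$ has the form of recursive least squares with a forgetting factor.

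## 2 Preliminaries

**Notation.** We use the unnormalized measures $D=(1-\epsilon)\mathcal D$, $G=(1-\epsilon)\mathcal G$ and $B=\epsilon\mathcal B$, and write $\mu[f]=\int f\,d\mu$. Thus $P=G+B$, and
$$B[f]=P[f]-D[f]\qquad\text{whenever $f$ depends only on $x$.}\tag{1}$$
A *weight* is a function $u:\mathbb R^d\to[0,1]$. We write $\|v\|_H^2=v^\top Hv$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten-$q$ norms. The symbol $\lesssim$ hides absolute constants.

Every estimate uses a fresh batch of samples, so its integrand can be treated as fixed. We write $\widehat P$ for the empirical measure of a labeled batch, and $\widehat D$ for $(1-\epsilon)$ times that of an unlabeled batch.

*With high probability* (w.h.p.) means with failure probability at most $\delta'=(\epsilon\delta/(dR))^{C'}$ for a large constant $C'$. This permits a union bound over the whole execution. Let $\Lambda=\log(2d/\delta')$.

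### 2.1 A Linear Algebraic Fact

**Fact 2.1 ([JLT20]).** If $0\preceq S\preceq A$ and $q\ge2$, then $\operatorname{tr}S^q\le\operatorname{tr}(A^{q-1}S)$.

*Proof.* Let $(\lambda_i,v_i)$ be the eigenpairs of $S$. Jensen's inequality gives $v_i^\top A^{q-1}v_i\ge(v_i^\top Av_i)^{q-1}\ge\lambda_i^{q-1}$. Multiply by $\lambda_i$ and sum. ∎

### 2.2 Concentration Facts

**Fact 2.2 (Gaussian Sketch).** Let $\Gamma\in\mathbb R^{N\times d}$ have independent standard Gaussian entries. For a fixed vector or matrix $M$, with probability at least $1-2e^{-N/16}$,
$$\tfrac N2\|M\|_F^2\le\|\Gamma M\|_F^2\le2N\|M\|_F^2.$$

This is the Chernoff bound for a convex combination of $\chi^2_N$ variables. We take $N$ to be a large multiple of $\Lambda$ and call $\Gamma$ a *sketch*.

**Fact 2.3 (Bernstein's Inequality [Tro15]).** Let $Y$ be a random symmetric matrix of order at most $d$, or a random vector in $\mathbb R^d$, with $\|Y\|\le L$. Let $v=\|\mathbf EY^2\|$ in the first case and $v=\mathbf E\|Y\|_2^2$ in the second. W.h.p., the average of $n$ independent copies is within $O(\sqrt{v\Lambda/n}+L\Lambda/n)$ of $\mathbf EY$.

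We will filter against nonnegative measures of the form
$$Q=\alpha B+wP,\qquad\alpha\ge1,\quad0\le w(x,y)\le\alpha,\tag{2}$$
where $\alpha$ and $w$ are known. Note that $B\le Q$ and $Q[1]\le2\alpha$. We cannot sample from $Q$. By (1), however,
$$\widehat Q[F]:=\widehat P[(\alpha+w)F]-\alpha\widehat D[F]$$
is an unbiased estimate of $Q[F]$ for every function $F$ of $x$.

**Lemma 2.4 (Estimation by Subtraction).** Let $F(x)$ be a scalar or a $d\times d$ matrix with $0\preceq F\preceq LI$ and $D[F]\preceq I$. For $\nu\in(0,1)$, batches of size $O(\alpha^2L\Lambda/\nu^2)$ ensure w.h.p. that
$$\|\widehat Q[F]-Q[F]\|\le\nu(1+\|Q[F]\|).$$

*Proof.* In both averages the summands have norm at most $2\alpha L$. Since $F^2\preceq LF$, their second moments have norm at most $4\alpha^2L\|P[F]\|$. Also $P[F]=D[F]+B[F]\preceq I+Q[F]$. Apply Fact 2.3 to each average. ∎

## 3 Covariate Filtering in Nearly-Linear Time

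This section shows how to bound the second moment of $Q$ while removing little more $D$-mass than $Q$-mass. In our applications $\alpha$ and $1/\zeta$ are at most $\mathrm{poly}(R/\epsilon)$.

**Lemma 3.1 (Filter).** Let $Q$ be as in (2). Let $u$ be a weight and $H\succ0$ a matrix with $D[u\,xx^\top]\preceq H$. Let $\zeta\in(0,1)$ and $L=5d/\zeta$. W.h.p., Algorithm 1 returns a weight $u'\le u$ such that

1. $x^\top H^{-1}x\le L$ whenever $u'(x)>0$;
2. $Q[u'xx^\top]\preceq256H$;
3. $D[u-u']\le Q[u-u']+\zeta$.

The algorithm uses $n=\tilde O(\alpha^2d/\zeta)$ samples. Given $W$ with $WHW^\top=I$, it takes time $\tilde O(nd)$ apart from evaluating $u$ and $w$ on these samples. W.h.p., the value of $u'$ at a sample can be computed from that of $u$ in time $\tilde O(d)$.

---

**Algorithm 1: Filter$(Q,u,H,\zeta)$**

Write $z=Wx$. Let $q$ be the least odd integer with $q\ge\max\{3,\log_2d\}$, and let $\nu=1/(8q)$. All estimates use Lemma 2.4 with this $\nu$.

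1. Draw a sketch $\Gamma_0$ and let $\ell(x)=2\|\Gamma_0z\|_2^2/N$. Set $u\gets u\cdot\mathbf 1\{\|z\|_2^2\le\ell(x)\le L\}$.
2. Set $\lambda\gets2\alpha L$. While $\lambda>256$:
   * (a) Let $A=\widehat Q[u\,zz^\top]+2\nu\lambda I$ and $M=A^{(q-1)/2}$, both kept implicit.
   * (b) Draw a sketch $\Gamma$ and define the score $f(x)=\|\Gamma Mz\|_2^2/\|\Gamma M\|_F^2$.
   * (c) Find the least $a\in\{0\}\cup\{2^i/L:i\ge0,\ 2^i/L\le2\alpha\}$ with $\widehat Q[ufe^{-af}]\le4$.
   * (d) Set $u\gets ue^{-af}$ and $\lambda\gets2^{-1/q}\lambda$.
3. Return $u$.

---

*Proof.* Weights only decrease, so $D[u\,zz^\top]\preceq I$ throughout.

**Truncation.** Step 1 gives conclusion 1. By Fact 2.2,
$$D[u\ell]\le2\|\Gamma_0\|_F^2/N\le4d.\tag{3}$$
Hence the condition $\ell\le L$ removes $D$-mass at most $4d/L$. Each fixed $x$ has $\|z\|_2^2>\ell(x)$ with probability at most $2e^{-N/16}$. By Fubini's theorem and Markov's inequality, w.h.p. such points have $D$-mass at most $1/L$. Step 1 therefore removes $D$-mass at most $\zeta$.

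**Mass removed by one iteration.** On the support of $u$ we have $0\le f\le L$. Also $D[uf]\le1$. Thus Lemma 2.4 applies to the nonincreasing function $h(a)=Q[ufe^{-af}]$ at every grid point. Since $\nu\le1/10$, a grid point that passes the test in (c) has $h(a)\le5$, and one that fails has $h(a)\ge3$. The largest grid point exceeds $\alpha$. There $h(a)\le2\alpha/(ea)<1$, so it passes.

For the chosen $a$,
$$D[u-ue^{-af}]\le aD[uf]\le a,\qquad Q[u-ue^{-af}]=\int_0^ah(a')\,da'.$$
If $a\ge2/L$, the integral is at least $(a/2)h(a/2)\ge a$. If $a=1/L$, it is at least $a\,h(0)/e\ge a$. If $a=0$, nothing is removed. Summing over the iterations proves conclusion 3.

**Progress.** Let $S=Q[u\,zz^\top]$. We show by induction that $\|S\|_q\le\lambda$, which gives conclusion 2 at termination. Initially $\|S\|_q\le\operatorname{tr}S\le2\alpha L$.

In an iteration, Lemma 2.4 and the inductive hypothesis give $S\prec A\preceq S+4\nu\lambda I$. Since $d^{1/q}\le2$, it follows that $\|A\|_q\le(1+1/q)\lambda$. Hölder's inequality then gives
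$$\|M\|_F^2=\operatorname{tr}A^{q-1}\le d^{1/q}\|A\|_q^{q-1}\le2e\lambda^{q-1}.$$

Let $Z=\{x:\|\Gamma Mz\|_2^2<\frac N2\|Mz\|_2^2\}$. As above, w.h.p. $Q[\mathbf 1_Z]\le1/L$ and $\|\Gamma M\|_F^2\le2N\|M\|_F^2$. On the support of $u$, the ratio $\|Mz\|_2^2/\|M\|_F^2$ is then at most $4f$ outside $Z$, and at most $L$ on $Z$.

The updated matrix $S'$ satisfies $0\preceq S'\preceq A$. By Fact 2.1,
$$\operatorname{tr}(S')^q\le Q\big[ue^{-af}\|Mz\|_2^2\big]\le(4\cdot5+1)\|M\|_F^2\le42e\,\lambda^{q-1}\le\lambda^q/2.$$
This completes the induction.

**Cost.** There are $O(q\log(\alpha L))$ iterations, each using $\tilde O(\alpha^2L)$ samples. A product of $A$ with a vector takes time $O(nd+d^2)=O(nd)$. Thus the $N\times d$ matrix $\Gamma MW$ can be formed in time $\tilde O(nd)$, after which a score costs $O(Nd)$.

The only expensive operation left is the test $\|z\|_2^2\le\ell(x)$, which the implementation omits. By Fact 2.2 and a union bound, every sample drawn during the execution passes this test w.h.p. On that event the omission does not change the execution. ∎

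## 4 Robust Linear Regression: Optimal Error for Arbitrary Covariates

We now prove Theorem 1.3. Rescale the responses so that $\sigma=1$. Set
$$\theta=\tfrac1{400},\qquad\kappa=\tfrac{\theta}{256},\qquad K=\lceil\log_2(R^2/\sqrt\epsilon)\rceil,\qquad J=\lceil\log_4(1/\epsilon)\rceil,\qquad T=K+J+1.$$
The rounds are indexed by $k=-K,\dots,J$. With $k^+=\max\{k,0\}$ and $k^-=\max\{-k,0\}$, let
$$\tau_k=2\cdot2^{k^-},\qquad\zeta_k=4^{k^+}\epsilon/T,\qquad\xi_k=2^{-k}\sqrt{\epsilon/T}.$$
Negative rounds narrow the window $\tau_k$, and positive rounds tighten the filter. Note that $\zeta_k<1$ and
$$\Pr[|\eta|>\tau_k/2\mid X]\le10^{-6}\le\kappa/2.\tag{4}$$

Our influence function is
$$\psi_k(r)=\operatorname{sign}(r)\min\{|r|,\ \max(2\tau_k-|r|,0)\}.$$
It is odd and $1$-Lipschitz. It equals $r$ for $|r|\le\tau_k$, vanishes for $|r|\ge2\tau_k$, and satisfies $|\psi_k(r)|\le\min\{|r|,\tau_k\}$.

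---

**Algorithm 2: Robust Regression with a Covariate Oracle**

1. Set $u_{-K}=\mathbf 1\{\|x\|_2\le R\}$, $H_{-K}=R^2I$ and $b_{-K}=0$.
2. For $k=-K,\dots,J$, writing $r_k=y-b_k^\top x$:
   * (a) Let $Q_k=\kappa^{-1}\big(4^{k^+}B+\mathbf 1\{|r_k|>\tau_k\}P\big)$.
   * (b) Let $u_{k+1}=\text{Filter}(Q_k,u_k,H_k,\zeta_k)$.
   * (c) Compute an estimate $\widehat\Sigma_k\succeq0$ of $\Sigma_k:=D[u_{k+1}xx^\top]$.
   * (d) Compute an estimate $\widehat g_k$ of $g_k:=P[u_{k+1}\psi_k(r_k)x]$.
   * (e) Set $H_{k+1}=\widehat\Sigma_k+\theta H_k$ and $b_{k+1}=b_k+H_{k+1}^{-1}\widehat g_k$.
3. Return $\widehat\beta=\big(\sum_{k=0}^{J+1}4^kH_k\big)^{-1}\sum_{k=0}^{J+1}4^kH_kb_k$.

---

### 4.1 Deterministic Conditions for Algorithm 2

**Condition 4.1.** We have $D[u_kxx^\top]\preceq H_k$ for $-K\le k\le J+1$. In addition, every round $k$ satisfies:

* (i) $\kappa Q_k[u_{k+1}xx^\top]\preceq\theta H_k$;
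* (ii) $D[u_k-u_{k+1}]\le Q_k[u_k-u_{k+1}]+\zeta_k$;
* (iii) $-\theta H_k\preceq\widehat\Sigma_k-\Sigma_k\preceq\theta H_k$;
* (iv) $\|\widehat g_k-g_k\|_{H_k^{-1}}\le\xi_k$.

**Lemma 4.2.** Algorithm 2 can be implemented with $n=\tilde O(d/\epsilon^2)$ samples in time $\tilde O(nd+d^\omega)$, so that Condition 4.1 holds with probability at least $1-\delta$.

*Proof.* The invariant $D[u_kxx^\top]\preceq H_k$ holds for $k=-K$, and (iii) implies it for $k+1$. Given the invariant, Lemma 3.1 with $\alpha=4^{k^+}/\kappa$ yields (i) and (ii). It uses $\tilde O(16^{k^+}d/\zeta_k)=\tilde O(4^{k^+}d/\epsilon)$ samples. Let $W$, $z$, $\ell$ and $L$ be as in this call.

For (iii), draw $n'=O(L\Lambda)$ unlabeled points. Keep each independently with probability $u_{k+1}(x)\ell(x)/L$, and set
$$\widehat\Sigma_k=\frac{(1-\epsilon)L}{n'}\sum_{x\text{ kept}}\frac{xx^\top}{\ell(x)}.$$
This is an average of $n'$ independent matrices with mean $\Sigma_k$. After conjugation by $W$, each has norm at most $L$ and second moment at most $LI$. Fact 2.3 gives (iii). By (3) and a Chernoff bound, only $O(d\Lambda)$ points are kept. Hence $\widehat\Sigma_k$ can be formed from them in time $\tilde O(d^\omega)$.

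For (iv), let $\widehat g_k$ be the empirical average. The vector $u_{k+1}\psi_k(r_k)z$ has norm at most $\tau_k\sqrt L$. Its mean squared norm is at most $2d\tau_k^2$, since the invariant and (i) give $P[u_{k+1}zz^\top]\preceq2I$. By Fact 2.3, it suffices to use $\tilde O(L+d\tau_k^2/\xi_k^2)=\tilde O(4^{k^+}d/\epsilon)$ samples.

There are $T=O(\log(R/\epsilon))$ rounds, and $4^{k^+}\le4/\epsilon$. Each weight is a product of polylogarithmically many factors, so it costs $\tilde O(d)$ to evaluate. Each Cholesky factorization and inversion costs $O(d^\omega)$. The resource bounds follow. ∎

For the rest of the proof we assume Condition 4.1. Define
$$\Delta_k=\beta-b_k,\qquad E_k=\|\Delta_k\|_{H_k},\qquad r^*=y-\beta^\top x,\qquad O_k=\big\|B[u_{k+1}\psi_k(r^*)x]\big\|_{H_k^{-1}}.$$
The quantity $O_k$ is the outliers' contribution to $g_k$ at the true regressor.

The *layers* are $\pi_k=u_k-u_{k+1}$ for $k\le J$, and $\pi_{J+1}=u_{J+1}$. Their inlier and outlier masses are $m_k=D[\pi_k]$ and $s_k=B[\pi_k]$. The layers sum to at most $1$, so
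$$\sum_ks_k\le\epsilon.\tag{5}$$

### 4.2 Each Round Contracts the Error

The next lemma requires no lower bound on $\Sigma_k$. This is why the filter may destroy directions.

**Lemma 4.3.** In every round, $E_{k+1}\le\frac14E_k+20(O_k+\xi_k)$.

*Proof.* Write $u=u_{k+1}$, $\psi=\psi_k$ and $t=\Delta_k^\top x$, so that $r_k=r^*+t$. Under $G$ we have $r^*=\eta$. The weight depends only on $x$, and $\psi$ is odd. Symmetry of the noise therefore gives $G[u\psi(\eta)x]=0$. Consequently,
$$g_k-\Sigma_k\Delta_k=G\big[u(\psi(\eta+t)-\psi(\eta)-t)x\big]+B\big[u(\psi(r^*+t)-\psi(r^*))x\big]+B[u\psi(r^*)x].$$
We have the pointwise bounds
$$|\psi(\eta+t)-\psi(\eta)-t|\le2|t|\big(\mathbf 1\{|\eta|>\tau_k\}+\mathbf 1\{|r_k|>\tau_k\}\big),\qquad|\psi(r^*+t)-\psi(r^*)|\le|t|.$$

Fix $v$ with $\|v\|_{H_k}=1$. By (4), the inequality $G\le P$ and the definition of $Q_k$, the inner product of $v$ with the first two terms is at most
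$$\kappa D\big[u|t||v^\top x|\big]+2\kappa Q_k\big[u|t||v^\top x|\big].$$
Both $t$ and $v^\top x$ are linear forms. Cauchy–Schwarz, the invariant and (i) bound this expression by $(\kappa+2\theta)E_k\le3\theta E_k$. Adding the third term and the estimation errors (iii) and (iv) gives
$$\|\widehat g_k-\widehat\Sigma_k\Delta_k\|_{H_k^{-1}}\le4\theta E_k+O_k+\xi_k.$$

The update rule says that
$$H_{k+1}\Delta_{k+1}=\theta H_k\Delta_k+\widehat\Sigma_k\Delta_k-\widehat g_k.$$
Since $H_{k+1}\succeq\theta H_k$,
$$E_{k+1}=\|H_{k+1}\Delta_{k+1}\|_{H_{k+1}^{-1}}\le\theta^{-1/2}\big(5\theta E_k+O_k+\xi_k\big).$$
Substituting $\theta=1/400$ finishes the proof. ∎

### 4.3 Summing over the Rounds

A direct estimate gives $4^kO_k^2\lesssim\epsilon$ in each round. We need the same bound for the sum over all rounds.

**Lemma 4.4.** $\sum_{k=-K}^J4^kO_k^2\lesssim\epsilon$.

*Proof.* **Rounds $k<0$.** Cauchy–Schwarz and (i) give $O_k^2\le B[\psi_k(r^*)^2]$. In these rounds $4^k=4/\tau_k^2$, and the $\tau_k$ are distinct powers of two. For every real $r$,
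$$\sum_{k<0}\frac{\psi_k(r)^2}{\tau_k^2}\le\sum_{k<0:\ \tau_k>|r|/2}\min\Big\{1,\frac{r^2}{\tau_k^2}\Big\}\le1+1+\frac14+\frac1{16}+\dots<3.$$
Integrating against $B$ yields $\sum_{k<0}4^kO_k^2\le12\epsilon$.

**Rounds $k\ge0$.** We first note that $H_i\preceq2H_k$ for all $i\ge k$. Indeed, (iii) and the monotonicity of the weights give
$$H_{i+1}\preceq\Sigma_i+2\theta H_i\preceq H_k+2\theta H_i,$$
and the claim follows by induction on $i$.

For $i>k$, applying (i) to round $i-1$ now gives
$$B[\pi_ixx^\top]\preceq B[u_ixx^\top]\preceq\theta\,4^{-(i-1)}H_{i-1}\preceq4^{-i}H_k.$$
We have $u_{k+1}=\sum_{i>k}\pi_i$ and $|\psi_k|\le2$. Applying Cauchy–Schwarz separately on each layer,
$$2^kO_k\le2^{k+1}\sup_{\|v\|_{H_k}=1}\sum_{i>k}B\big[\pi_i|v^\top x|\big]\le2\sum_{i>k}2^{k-i}\sqrt{s_i}.$$
The coefficients $2^{k-i}$ sum to at most $1$, so $4^kO_k^2\le4\sum_{i>k}2^{k-i}s_i$. Summing over $k\ge0$ and using (5) gives at most $4\epsilon$. ∎

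**Lemma 4.5.** We have
$$\sum_{k=-K}^{J+1}4^kE_k^2\lesssim\epsilon\qquad\text{and}\qquad\sum_{k=-K}^{J+1}4^{-k^+}m_k\lesssim\epsilon.$$

*Proof.* Let $F_k=2^kE_k$. Initially $F_{-K}\le2^{-K}R^2\le\sqrt\epsilon$. By Lemma 4.3,
$$F_{k+1}\le\tfrac12F_k+40\cdot2^k(O_k+\xi_k).$$
Take $\ell_2$ norms over $k$. Lemma 4.4 and the identity $\sum_k4^k\xi_k^2=\epsilon$ give $\|F\|_2\le\frac12\|F\|_2+O(\sqrt\epsilon)$. This proves the first bound.

For the second, fix $k\le J$. An inlier with $|r_k|>\tau_k$ has $|\eta|>\tau_k/2$ or $|\Delta_k^\top x|>\tau_k/2$. By (4), Markov's inequality and $D[\pi_kxx^\top]\preceq H_k$,
$$P\big[\pi_k\mathbf 1\{|r_k|>\tau_k\}\big]\le s_k+\frac\kappa2m_k+\frac{4E_k^2}{\tau_k^2}\le s_k+\frac\kappa2m_k+F_k^2.$$
Substituting into (ii),
$$m_k\le\kappa^{-1}\big(2\cdot4^{k^+}s_k+F_k^2\big)+\tfrac12m_k+\zeta_k.$$
Hence $4^{-k^+}m_k\lesssim s_k+F_k^2+\epsilon/T$. By (5) and the first bound, these terms sum to $O(\epsilon)$. The last layer contributes $4^{-(J+1)}m_{J+1}\le\epsilon$. ∎

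### 4.4 Combining the Layers

*Proof of Theorem 1.3.* Lemma 4.2 gives the resource bounds and Condition 4.1.

Equip tuples $(v_0,\dots,v_{J+1})$ with the squared norm $\sum_k4^k\|v_k\|_{H_k}^2$. The tuple $(\widehat\beta,\dots,\widehat\beta)$ is the orthogonal projection of $(b_0,\dots,b_{J+1})$ onto the subspace of constant tuples. That subspace contains $(\beta,\dots,\beta)$. Thus $\Delta=\widehat\beta-\beta$ satisfies
$$\sum_{k\ge0}4^k\|\Delta\|_{H_k}^2\le\sum_{k\ge0}4^kE_k^2\lesssim\epsilon.$$

Since $u_0=\sum_{k\ge0}\pi_k$, two applications of Cauchy–Schwarz and Lemma 4.5 give
$$D\big[u_0|\Delta^\top x|\big]\le\sum_{k\ge0}\sqrt{m_k}\,\|\Delta\|_{H_k}\le\Big(\sum_{k\ge0}4^{-k}m_k\Big)^{1/2}\Big(\sum_{k\ge0}4^k\|\Delta\|_{H_k}^2\Big)^{1/2}\lesssim\epsilon.$$
Lemma 4.5 also gives $D[1-u_0]\le\epsilon+\sum_{k<0}m_k\lesssim\epsilon$. Therefore
$$(1-\epsilon)\,\mathrm{err}(\widehat\beta)\le D[1-u_0]+D\big[u_0|\Delta^\top x|\big]\lesssim\epsilon.\qquad∎$$

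*Proof of Corollary 1.4.* Part 2 follows from $\mathrm{err}(\widehat\beta)\ge p\min\{1,p\|\widehat\beta-\beta\|/\sigma\}$.

For part 1 we may assume that $\epsilon$ is small. Let $\Phi$ be the standard normal distribution function. At noise level $\sigma_0$, the models with regressors $b$ and $\beta$ are at distance
$$\mathbf E\Big[2\Phi\Big(\frac{|(b-\beta)^\top X|}{2\sigma_0}\Big)-1\Big].$$
This is $\Theta(\mathrm{err}(b))$ for any $\sigma\in[5\sigma_0,20\sigma_0]$.

To find such a $\sigma$, run Algorithm 2 with range parameter $R^2$ for every power of two $\sigma\in[5/R,10R]$. The resource bounds hold for all runs, since Lemma 4.2 does not use the noise assumption. For each output $b$, compute the median of $|y-b^\top x|$ on $O(\Lambda/\epsilon^2)$ fresh labeled samples. Let $\mu$ be the least of these medians.

For every $b$, an inlier has absolute residual at most $\sigma_0/4$ with probability less than $0.2$. Thus w.h.p. $\mu\ge\sigma_0/4$. One run has $\sigma\in[5\sigma_0,10\sigma_0]$. Its residual distribution is $O(\epsilon)$-close to $\mathcal N(0,\sigma_0^2)$, so w.h.p. $\mu\le\sigma_0$.

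A final run with $\sigma=20\mu$ gives $\widehat\beta$. Its residual distribution is again $O(\epsilon)$-close to $\mathcal N(0,\sigma_0^2)$. Its median absolute residual, divided by $\Phi^{-1}(3/4)$, is therefore an estimate $\widehat\sigma_0=(1\pm O(\epsilon))\sigma_0$. Replacing $\sigma_0$ by $\widehat\sigma_0$ changes the model by $O(\epsilon)$ in total variation. ∎

## 5 Nearly-Linear Time for Well-Conditioned Covariates

Under the hypotheses of Theorem 1.5, every direction survives the loss of a small constant fraction of the inliers. One call to the filter, followed by gradient descent, is then enough.

*Proof of Theorem 1.5.* Take $\sigma=1$. Apply Lemma 3.1 with initial weight $1$, $H=I$, $Q=\frac{p}{8\epsilon}B$ and $\zeta=p/8$. No factorization is needed. Since $Q[1]=p/8$, the resulting weight $u$ satisfies
$$D[1-u]\le p/4,\qquad B[u\,xx^\top]\preceq O_p(\epsilon)I,$$
and $\|x\|_2^2=O_p(d)$ on its support.

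Let $\varphi$ denote clipping to $[-\tau,\tau]$, where $\tau\ge2$. Suppose that $\Delta=\beta-b$ has $\|\Delta\|_2\le\tau/2$. With $h=p^3/4$, consider the step
$$b\gets b+h\,\widehat P[u\,\varphi(y-b^\top x)x].$$
By Cauchy–Schwarz, the outliers contribute a vector of norm $O_p(\epsilon\tau)$ to the expectation. By Fact 2.3, a batch of size $\tilde O(d/\epsilon^2)$ has sampling error at most $\epsilon\tau$.

Let $t=\Delta^\top x$. By symmetry of the noise, the inliers contribute
$$g=G\big[u(\varphi(\eta+t)-\varphi(\eta))x\big].$$
Since $\varphi$ is $1$-Lipschitz and $D[xx^\top]\preceq I$, we have $\|g\|_2\le\|\Delta\|_2$.

The product $t(\varphi(\eta+t)-\varphi(\eta))$ is always nonnegative. It is at least $p^2\|\Delta\|_2^2$ when $|\eta|\le\tau/2$ and $|t|\ge p\|\Delta\|_2$. This event has mass at least $\frac12((1-\epsilon)p-p/4)\ge p/4$ under $uG$. Hence $\Delta^\top g\ge h\|\Delta\|_2^2$, and so $\|\Delta-hg\|_2^2\le(1-h^2)\|\Delta\|_2^2$. The new error is therefore at most
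$$(1-h^2/2)\|\Delta\|_2+O_p(\epsilon\tau).$$

For $\epsilon\le\epsilon_0(p)$, the step preserves $\|\Delta\|_2\le\tau/2$. After $O_p(\log(1/\epsilon))$ steps the error is $O_p(\epsilon\tau)\le\tau/4$, so we may halve $\tau$. Start from $b=0$ with $\tau$ the least power of two that is at least $2R$, and stop after the stage $\tau=2$. This takes $O(\log R)$ stages, and each step takes time $\tilde O(nd)$. ∎

## 6 Hardness without the Oracle or with Deletions

**Fact 6.1 ([GR09]).** Fix $\gamma'\in(0,1/2)$. Given $m$ linear equations with integer coefficients, it is NP-hard to distinguish the following cases.

* *Yes:* some integer vector satisfies at least $(1-\gamma')m$ equations.
* *No:* no real vector satisfies more than $\gamma'm$ equations.

*Proof of Theorem 1.6.* Let $\gamma'=\min\{\epsilon,\gamma/3\}$, and write the equations as $x_i^\top b=y_i$. By Cramer's rule, we can compute an integer $M\ge\max\{2,\max_i\|x_i\|_2\}$ of polynomial bit length with two properties:

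* Every consistent subsystem has a solution of norm at most $M$.
* Every inconsistent subsystem has multipliers $c_i$ with $\sum c_ix_i=0$, $\sum c_iy_i=1$ and $\sum|c_i|\le M$.

By the second property, the equations that a given vector satisfies with error less than $1/M$ form a consistent subsystem.

Let $P$ be uniform on the pairs $(x_i,y_i)$, and set $\sigma=1/M$ and $R=M^2$. Run the supposed algorithm for its allotted time. Accept if its output satisfies more than $\gamma'm$ equations with error less than $\sigma$. In the No case we never accept.

In the Yes case, some $\beta$ with $\|\beta\|_2\le M$ solves a set $S$ of at least $(1-\gamma')m$ equations. Let $\eta=0$. For (a), let $\mathcal D$ be uniform on $(x_i)_{i\in S}$. Then $P$ is an $\epsilon$-corrupted version of $\mathcal G$. For (b), let $\mathcal D$ be uniform on all the $x_i$, which the reduction can supply. Then $d_{\rm TV}(P,\mathcal G)\le\epsilon$.

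In either case, $\mathrm{err}(\widehat\beta)\le1-\gamma$ implies $\Pr_{\mathcal D}[|(\widehat\beta-\beta)^\top X|<\sigma]\ge\gamma$. So $\widehat\beta$ satisfies at least $(\gamma-\gamma')m>\gamma'm$ equations with error less than $\sigma$, and we accept. ∎

## 7 Discussion

With sample access to the covariate distribution, regression with symmetric noise under Huber contamination can be solved to error $O(\epsilon)$ at nearly the cost of least squares. Several questions remain open.

First, our cost depends polylogarithmically on $R$, and it would be interesting to remove this dependence. We have also not optimized the constants or analyzed rounding errors. Second, the proof uses that all batches share one outlier distribution, so it does not cover an adversary who adds points after seeing the inliers. Third, Theorem 1.6 concerns algorithms that output a vector, and leaves open the complexity of general predictors in those two settings.
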